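# Local Errors Are the Only Obstacle to Training Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study depth 2 ReLU networks with $S$ hidden neurons, trained from the standard random initialization on $m$ random points in dimension $n$. The labels are chosen by an adversary who sees both the data and the initialization. Published convergence proofs in this model need $m\ll S$, although the network has about $nS$ weights.

We prove that in the whole range $m\le nS/\mathrm{polylog}\,n$, gradient flow decreases the loss at the neural tangent rate until almost all of the error sits on $\widetilde O(m/S)$ examples. The reason is a sharp statement about the loss landscape: moving the first layer by $R\ge m^{1/2}$ in the Frobenius norm can disable $\widetilde\Theta(R^2/S)$ examples and no more. In particular, a critical point at that distance fits all other examples exactly. The main tool is a dimension-free bound on the Gaussian measure of a tube around an algebraic variety.

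## 1 Introduction

In experiments, gradient descent fits nearly as many examples as the network has weights. Proofs stop much earlier. They typically show that the neural tangent kernel (NTK) matrix stays well conditioned in a ball around the initialization, and that the trajectory cannot leave this ball.

With $m$ examples the ball must have radius about $m^{1/2}$. But a move of length $\widetilde O(S^{1/2})$ can switch off all $S$ neurons on a given example, and then the NTK matrix is singular. So this argument cannot pass $m\approx S$.

This paper determines how much goes wrong beyond that point. Switching off $k$ examples costs about $(kS)^{1/2}$. We prove that there is no cheaper way to damage the NTK matrix, all the way up to the representability barrier $m\approx nS$.

### 1.1 Set-up

We use the model of Razborov [Raz22]: one hidden layer, ReLU activations, quadratic loss, and data drawn uniformly from the unit sphere in $\mathbb R^n$. The first layer is initialized with standard Gaussians, and the second with standard Gaussians or random signs. The layers have separate learning rates $\eta_w$ and $\eta_z$. The label vector is arbitrary subject to $\|y\|\le\widetilde O((mS)^{1/2})$, which is the order of the initial output. Both $m$ and $S$ are at most polynomial in $n$.

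### 1.2 Previous work

For training the first layer, Du et al. [DZPS19] proved convergence when $m\le\widetilde o(S^{1/6})$, and Oymak and Soltanolkotabi [OS20] when $m\le\widetilde o(n^{3/4}S^{1/4})$. Razborov [Raz22] obtained the range
$$m\le\widetilde o\big(\min(S,\ nS^{1/4})\big),\qquad \eta_z/\eta_w\le\widetilde o(S/m).$$
He also treated a faster second layer, improving on Nguyen [Ngu21], again under the assumption $m\le\widetilde o(S)$.

Razborov asked whether this assumption can be relaxed, and his experiments suggest convergence almost up to $m\approx nS$. They show a sharp deterioration for only one kind of labels, the "local" ones, which put the whole initial error on a single example.

Published results near the barrier concern other settings. Montanari and Zhong [MZ20] bound the least eigenvalue of the NTK matrix at initialization. Daniely [Dan19] and Bombari, Amani and Mondelli [BAM22] train from specially constructed initializations that make the dynamics essentially linear. Daniely [Dan20] memorizes random labels in one step from an orthogonal initialization, for a class of activations that excludes ReLU.

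### 1.3 Our contributions

**Theorem 1 (informal).** *Let $m\le\widetilde o(nS)$ and $\eta_z/\eta_w\le\widetilde o(S/m)$. There is an integer $k\le\widetilde O(m/S)$ such that, with probability $1-n^{-\omega(1)}$, the following hold for all labels of norm $\widetilde O((mS)^{1/2})$.*

1. *Under gradient flow the loss decays as $\exp(-\widetilde\Omega(\eta_wSt))$ until 99% of it is carried by $k$ examples. If this never happens, the flow converges to a global minimum.*
2. *If the $k$ worst examples are dropped whenever they dominate the loss, the error on the others becomes $n^{-\omega(1)}$ after $\widetilde O(m/S)$ examples have been dropped in total.*
3. *Let $m^{1/2}\le R\le\widetilde o((nS)^{1/2})$. Every critical point with $\|W-W_0\|_F\le R$ and $\|z-z_0\|\le\widetilde o(S^{1/2})$ fits all but $\widetilde O(R^2/S)$ examples exactly.*

*For worst-case labels the last bound is tight up to logarithmic factors.*

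When $m\le\widetilde o(S)$ we have $k=0$. The flow then converges, and the condition $m\le\widetilde o(nS^{1/4})$ is not needed. For larger $m$, the theorem says that errors of the local kind are the only possible reason for a slowdown.

There is also an unconditional consequence for plain gradient descent. It reduces the error by a factor $\epsilon$ outside a set of $\widetilde O(m/(\epsilon^2S))$ examples (Theorem 3(b)).

Two things are not proved here. We do not control the unmodified flow after its error has localized, so we do not prove zero loss for $m\gg S$. Also, our statement for discrete steps requires sufficiently small learning rates, whereas [Raz22] gives explicit ones.

The proof never compares the NTK matrix with its initial value. It has three parts.

- **One neuron at a time.** We fix an error vector and show that a Gaussian neuron is, with noticeable probability, far from every point where its gradient is small. Gaussian concentration amplifies this enough for a union bound over error vectors. The use of isoperimetry at this step follows [Raz22, Appendix C].
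- **A split by frequency.** The low frequencies of $\sigma'$ contribute a polynomial map of small degree, which can be very steep. The high frequencies contribute a rough map, whose increments resemble those of Brownian motion (Appendix B).
- **The two parts cannot cancel.** A rough map doubles dimension, and a polynomial map does not increase it (Appendix D). Turning this into a proof requires a tube bound that depends on the codimension of a variety and not on the ambient dimension (Appendix C).

### 1.4 Related research

**Landscapes.** Soudry and Hoffer [SH18] and Karhadkar et al. [KMTM23] show that most activation regions of a mildly overparameterized network contain no bad differentiable local minima. Our statement covers every region that meets a large ball, together with the region boundaries.

**Non-smooth dynamics.** Polaczyk and Cyranka [PC22] analyze shallow ReLU networks through differential inclusions, as we do.

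**Methods.** Separating sparse vectors from spread ones is standard in random matrix theory [RV08]. The sampling argument in Appendix B is Maurey's method, in the form used for margin bounds in [SFBL98]. The second moment argument in Appendix D is modeled on the study of ranges of Gaussian fields [Kah85].

Tube bounds that depend on the ambient dimension appear in [Lot15]. Our version uses the rotation trick from Kane's bound on Gaussian surface area [Kan11]. Its complex-analytic step was suggested by Klartag's theorem on neighborhoods of complex zero sets [Kla18].

## 2 Preliminaries and the main result

### 2.1 Notation

Throughout, $n$ is sufficiently large and $L=\log n$. Tildes hide powers of $L$; thus $a\le\widetilde o(b)$ means that $aL^c/b\to0$ for every constant $c$. A quantity is *negligible* if it is $n^{-\omega(1)}$. A *Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries.

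We write $X^j$ for a column of $X$, $X^J$ for a set of columns, and $W_\nu$ for a row of $W$ viewed as a vector. The symbol $\circ$ is the entrywise product and $\ast$ is the column-wise Khatri–Rao product. For $\xi\in\mathbb R^m$, let $\|\xi\|_{[k]}$ be the Euclidean norm of $\xi$ after its $k$ entries of largest absolute value are deleted.

A *$\varphi$-pair* is $(w,w')=(g_1,\ g_1\cos\varphi+g_2\sin\varphi)$, where $g_1,g_2$ are independent Gaussian vectors. The *oscillation* of a map $v$ is
$$\operatorname{osc}(v,w,r)=\sup_{\|u-w\|<r}\|v(u)-v(w)\|.$$

### 2.2 Useful facts

**Gaussian measure.** Let $g\in\mathbb R^N$ be Gaussian, $E$ a Borel set and $p\in\mathbb R^N$. Then
$$\mathbf P[g\in E]\cdot\mathbf P[\operatorname{dist}(g,E)\ge t]\le e^{-t^2/4},\tag{1}$$
$$\mathbf P[g\in E]\ge\mathbf P[g+p\in E]^2\,e^{-\|p\|^2},\tag{2}$$
$$\mathbf P\big[\|g-p\|\le\lambda N^{1/2}\big]\le(2\lambda)^N.\tag{3}$$
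The first inequality is from [Mau91], the second is Cauchy–Schwarz, and the third is a volume bound. We also use that a Euclidean ball of radius $t$ contains at most a fraction $t^d$ of the unit sphere of $\mathbb R^{d+1}$.

**Complex affine varieties.** The degree of a variety is the sum of the degrees of its irreducible components.

- *Dimension.* If $V$ is irreducible of codimension $s$, every component of its intersection with a $t$-dimensional affine subspace has dimension at least $t-s$. One more equation lowers dimensions by at most one.
- *Degree* [Hei83]. We have $\deg(V\cap V')\le\deg V\cdot\deg V'$. Taking the Zariski closure of a linear image does not increase degree.
- *Volume* (Lelong; see [Chi89]). Let $V$ be irreducible of dimension $j$. Its $2j$-volume in a ball of radius $t$ centered on $V$ lies between $\pi^jt^{2j}/j!$ and $\deg V\cdot\pi^jt^{2j}/j!$.

### 2.3 The model

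The data form a matrix $X\in\mathbb R^{n\times m}$. A network is a pair $\theta=(W,z)\in\mathbb R^{S\times n}\times\mathbb R^S$. With $\sigma(t)=\max(t,0)$, put
$$F=\sigma(WX),\qquad f=F^\top z,\qquad e=f-y,\qquad\ell=\tfrac12\|e\|^2.$$

Call $\alpha\in[0,1]^m$ an *activation vector* of $u\in\mathbb R^n$ if $\alpha_j=1$ whenever $\langle u,X^j\rangle>0$, and $\alpha_j=0$ whenever $\langle u,X^j\rangle<0$. An *activation matrix* $A$ of $W$ has an activation vector of $W_\nu$ as its row $A_\nu$. For $B=\operatorname{diag}(z)A$,
$$\|(B\ast X)\xi\|^2=\sum_\nu z_\nu^2\,\|X(A_\nu\circ\xi)\|^2.\tag{4}$$
This is the quadratic form of the first-layer NTK matrix $H$. We call $\theta$ *critical* if $(B\ast X)e=0$ for some activation matrix. All Clarke critical points of $\ell$, and hence all local minima, are critical.

A *gradient flow* is a locally absolutely continuous path such that, for almost all $t$ and some activation matrix of $W_t$,
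$$\dot W_t=-\eta_w(B_t\ast X)e_t,\qquad\dot z_t=-\eta_zF_te_t.$$
Here $\eta_w>0$ and $\eta_z\ge0$. *Gradient descent* takes unit time steps with the same right-hand sides.

### 2.4 Data, initialization and the main result

Assume $1\le m\le n^{O(1)}$ and $L^2\le S\le n^{O(1)}$. The columns of $X$ are uniform unit vectors, $W_0$ is Gaussian, and $z_0$ is Gaussian or has uniform $\pm1$ entries. All these choices are independent.

**Theorem 2.** *There is an absolute constant $C$ such that, with probability $1-n^{-\omega(1)}$, the following holds for all integers $0\le k\le n/L^2$. Suppose that*
$$m+\|W-W_0\|_F^2\le\frac{(k+1)S}{L^C},\qquad\|z-z_0\|^2\le\frac S{L^C}.\tag{5}$$
*Then for every activation matrix of $W$ and every $\xi\in\mathbb R^m$,*
$$\|(B\ast X)\xi\|^2\ge\frac S{L^C}\,\|\xi\|_{[k]}^2.\tag{6}$$
*Consequently, $H$ has at most $2k$ eigenvalues below $S/(2L^C)$. If $(W,z)$ is critical for some labels, then it fits all but $k$ of them exactly.*

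**Theorem 3.** *For every constant $c\ge2$ there is a constant $C'$ such that, with probability $1-n^{-\omega(1)}$, the following holds. Let $\|y\|\le L^c(mS)^{1/2}$ and $0<\epsilon\le1/2$, and suppose that*
$$k:=\left\lfloor\frac{L^{C'}m}{\epsilon^2S}\right\rfloor\le\frac n{L^2},\qquad\frac{\eta_z}{\eta_w}\le\frac{\epsilon^2S}{L^{C'}m}.$$

*(a) For any gradient flow, let $T=\inf\{t:\|e_t\|_{[k]}<\epsilon\|e_t\|\}$. Then for $t\le T$,*
$$\|e_t\|\le\|e_0\|\exp\big(-\epsilon^2\eta_wSt/L^C\big),\qquad\|W_t-W_0\|_F\le\widetilde O(m^{1/2}/\epsilon).$$
*If $T=\infty$, as is always the case when $k=0$, the flow converges to a point of zero loss.*

*(b) Fix the ratio $\eta_z/\eta_w$. If $\eta_w$ is sufficiently small, gradient descent reaches an iterate with $\|e\|_{[k]}\le2\epsilon\|e_0\|$.*

*(c) Let $\epsilon=1/2$. Modify the flow by dropping the $k$ examples with the largest errors whenever the error $e\neq0$ on the current examples satisfies $\|e\|_{[k]}\le\|e\|/2$. For every integer $j\ge1$, the error on the remaining examples falls to $2^{-j}\|e_0\|$ within time $\widetilde O(j/(\eta_wS))$, with at most $jk$ examples dropped.*

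The value of $C$ given by the proof is very large, and we have not optimized it.

## 3 Proof of the main result

Following [Raz22], we first list properties that hold with overwhelming probability and then argue deterministically.

### 3.1 Quasirandom properties

Each property below holds with probability $1-n^{-\omega(1)}$. All but the last are checked in Appendix A.

#### 3.1.1 Properties of data

**General position.** Any $\min(m,n)$ columns of $X$ are linearly independent.

**Restricted isometry.**
$$|J|\le3n/L^2\ \Longrightarrow\ \text{all singular values of }X^J\text{ lie in }[1/2,\,2].\tag{7}$$

**Few large projections.** If $4\|a\|^2/t^2\le n/L^2$, then
$$\big|\{j:|\langle a,X^j\rangle|>t\}\big|\le4\|a\|^2/t^2.\tag{8}$$

#### 3.1.2 Properties of initialization

With $\Gamma_0=\{\nu:|(z_0)_\nu|\ge1/2\}$,
$$|\Gamma_0|\ge S/2,\qquad\|W_0X\|_\infty\le L,\qquad\|f_0\|_\infty\le L^2S^{1/2}.\tag{9}$$

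#### 3.1.3 Many safe neurons

The last property carries the weight of the proof and occupies Appendices B–E.

**Proposition 4.** *There is $\beta\le L^{-3}$, a fixed negative power of $L$, such that the following holds with probability $1-n^{-\omega(1)}$. Let $0\le k\le n/L^2$, $m\le\beta^2(k+1)S$ and $\xi\in\mathbb R^m$. Then at least $\beta S/12$ neurons $\nu\in\Gamma_0$ satisfy*
$$\|X(\alpha\circ\xi)\|\ge\beta\|\xi\|_{[k]}$$
*for all activation vectors $\alpha$ of all points $u$ with $\|u-(W_0)_\nu\|<\beta(k+1)^{1/2}$.*

### 3.2 Deterministic part

**Proof of Theorem 2.** Define $C$ by $L^{-C}=\beta^4$. Under (5), at most $\beta^2S$ rows of $W$ have moved by $\beta(k+1)^{1/2}$ or more, and at most $16\beta^4S$ entries of $z$ have moved by $1/4$ or more. So at least $\beta S/13$ of the neurons in Proposition 4 have done neither. Each of them contributes at least $\beta^2\|\xi\|_{[k]}^2/16$ to (4). This proves (6).

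Taking $\xi=e$ gives the claim on critical points.

For the eigenvalues, take any subspace of dimension $2k+1$ and a vertex $\xi$ of its intersection with $[-1,1]^m$. At least $2k+1$ entries of $\xi$ equal $\pm1$, so $\|\xi\|_{[k]}^2\ge\|\xi\|^2/2$. Now apply (6) and the min-max principle. ∎

**Proof of Theorem 3.** Rescale time so that $\eta_w=1$, and put
$$\gamma_t^2=\|(B_t\ast X)e_t\|^2+\eta_z\|F_te_t\|^2,\qquad\Pi_t=\int_0^t\gamma_s\,ds.$$
An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\dot F_t=A_t\circ(\dot W_tX)$ almost everywhere, whichever activation matrices are used, and therefore $\dot\ell_t=-\gamma_t^2$. Also,
$$\|W_t-W_0\|_F\le\Pi_t,\qquad\|z_t-z_0\|\le\eta_z^{1/2}\Pi_t.$$

(a) Put $\lambda=\epsilon(S/L^C)^{1/2}$. While $t<T$ and (5) holds, (6) gives $\gamma_t\ge\lambda\|e_t\|$. If $e_t=0$ the flow stops. Otherwise
$$\frac d{dt}\|e_t\|=-\frac{\gamma_t^2}{\|e_t\|}\le-\lambda\gamma_t\le-\lambda^2\|e_t\|.\tag{10}$$
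This gives the claimed decay. By (9), $\|e_0\|\le2L^c(mS)^{1/2}$, so integrating (10) also gives
$$\Pi_t^2\le\|e_0\|^2/\lambda^2\le4L^{C+2c}m/\epsilon^2.$$
With $C'=2C+2c+1$, this bound makes both inequalities in (5) strict. By continuity, (5) holds up to time $T$. If $T=\infty$, the path has finite length and its loss tends to zero.

(b) By (a), every flow has $\|e_t\|_{[k]}\le\epsilon\|e_0\|$ at some time $t\le\lambda^{-2}\log(1/\epsilon)$. The right-hand side of the flow is an upper semicontinuous set-valued map with compact convex values. Its solutions are uniformly bounded on finite intervals, because $\Pi_t^2\le t\ell_0$.

Hence every sequence of Euler polygons with step tending to zero has a subsequence that converges uniformly on this interval to a flow [Fil88, §7]. If (b) failed for arbitrarily small steps, the limiting flow would contradict (a).

(c) Apply (6) to the error vector with zeros in the dropped positions. Then (10) holds between drops, and each drop at least halves $\|e\|$. The bound on $\Pi_t$ is therefore unchanged. The error is at most $2^{-j}\|e_0\|$ after $j$ drops or after time $j/\lambda^2$, whichever comes first. ∎

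## 4 Tightness and other losses

The number of exceptional examples in Theorem 2 is optimal up to logarithmic factors.

**Proposition 5.** *Let $1\le k\le\min(m,n/L^3)$. With probability $1-n^{-\omega(1)}$ there are labels with $\|y\|_\infty\le\widetilde O(S^{1/2})$ and a local minimum $(W,z_0)$ that misfits exactly $k$ examples and satisfies $\|W-W_0\|_F^2\le16L^2kS$.*

*Proof.* Let $a=X^1+\dots+X^k$. By (7), this sum and its subsums have norm at most $2k^{1/2}$. Each $X^j$ is independent of the other columns, so with overwhelming probability $\langle a,X^j\rangle=\mathbf 1(j\le k)+o(1)$ for all $j$.

Obtain $W$ by subtracting $2La$ from every row of $W_0$. By (9), the first $k$ columns of $WX$ are negative, and $\|WX\|_\infty\le4L$. Since $W$ is independent of $z_0$, we have $\|f(W,z_0)\|_\infty\le\widetilde O(S^{1/2})$ with overwhelming probability.

Put $y_j=S^{1/2}$ for $j\le k$ and $y_j=f_j(W,z_0)$ otherwise. The first $k$ outputs vanish in a neighborhood of $(W,z_0)$, so this point is a local minimum. ∎

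Inequality (6) does not involve the loss, so it also applies to classification. The following is a version of Daniely's memorization theorem [Dan19] for gradient flow, with the standard initialization and arbitrary labels.

**Corollary 6.** *Let $\eta_z=0$ and $S\ge\widetilde\omega\big(m/(\epsilon n)+\epsilon^{-2}\big)$. With probability $1-n^{-\omega(1)}$, for every $y\in\{\pm1\}^m$, every gradient flow of $\sum_j\log(1+\exp(-y_jf_j/S^{1/2}))$ reaches a network that misclassifies fewer than $\epsilon m$ examples.*

*Proof.* Take $k=\lfloor\min(n/L^2,\epsilon m/2)\rfloor$, and let $\xi$ be the gradient of the loss with respect to $f$. While at least $\epsilon m$ examples are misclassified, $\|\xi\|_{[k]}^2\ge\epsilon m/(8S)$. So $\gamma_t\ge\widetilde\Omega((\epsilon m)^{1/2})$ as long as (5) holds.

The initial loss is $\widetilde O(m)$ and $\dot\ell_t=-\gamma_t^2$. Hence $\Pi_t^2\le\widetilde O(m/\epsilon)\le\widetilde o((k+1)S)$, and (5) persists. The loss then falls at a rate bounded away from zero, which cannot last forever. ∎

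## 5 Conclusion

The assumption $m\ll S$ is the case $k=0$ of a general rule: at the distance that training must travel, about $m/S$ examples can be disabled. Errors spread over more examples than that are removed at the NTK rate, up to the representability barrier.

The main remaining question is what the unmodified flow does after its error localizes. By Theorem 2, if it converges within distance $\widetilde O(m^{1/2})$ of $W_0$ with the second layer fixed, then it fits all but $\widetilde O(m/S)$ examples exactly. It would also be useful to have polynomial learning rates in Theorem 3(b), and an analogue of Theorem 2 for deeper networks.

## References

- [BAM22] S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. arXiv:2205.10217.
- [Chi89] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.
- [Dan19] A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. arXiv:1911.09873.
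- [Dan20] A. Daniely. Memorizing Gaussians with no over-parameterization via gradient descent on neural networks. arXiv:2003.12895.
- [DZPS19] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- [Fil88] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
- [Hei83] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.
- [Kah85] J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.
- [Kan11] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* 20, 2011.
- [Kla18] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.* 28, 2018.
- [KMTM23] K. Karhadkar, M. Murray, H. Tseran, G. Montúfar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510.
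- [Lot15] M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. *Proc. Amer. Math. Soc.* 143, 2015.
- [Mau91] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 1991.
- [MZ20] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. arXiv:2007.12826.
- [Ngu21] Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.
- [OS20] S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory* 1, 2020.
- [PC22] B. Polaczyk, J. Cyranka. Improved overparametrization bounds for global convergence of stochastic gradient descent for shallow neural networks. arXiv:2201.12052.
- [Raz22] A. Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323.
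- [RV08] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 2008.
- [SFBL98] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.* 26, 1998.
- [SH18] D. Soudry, E. Hoffer. Exponentially vanishing sub-optimal local minima in multilayer neural networks. ICLR workshop track, 2018.
- [Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## Appendix A. Easy quasirandom properties

General position holds almost surely. Property (7) is the restricted isometry property [Ver12, Theorem 5.65], since $\log m=O(L)$. If (8) failed, any $\lfloor4\|a\|^2/t^2\rfloor+1$ of the offending columns would violate (7). Property (9) follows from the Chernoff bound, Gaussian tails and Hoeffding's inequality.

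We need one more fact about the data. Put $\mu=(mn)^{-2}$, and let $t^\uparrow$ be the least multiple of $\mu$ that is at least $t$. Note that $t^\uparrow>0$ exactly when $t>0$.

**Lemma 7.** *Fix $N\ge1$ and $\Phi:\mathbb R^{3N}\to\{0,1\}$. With probability at least $1-2^{-n}$, every subset of the unit sphere of the form*
$$U=\big\{x:\Phi(\langle a_1,x\rangle^\uparrow,\dots,\langle a_{3N},x\rangle^\uparrow)=1\big\},\qquad\|a_i\|\le n,$$
*that has measure at most $1/(2m)$ contains fewer than $nNL^2$ data points.*

*Proof.* Draw a second sample of size $m$. If a violating set exists, the second sample misses it with probability at least $1/2$.

Now fix all $2m$ points. The rounded values of $\langle a_i,\cdot\rangle$ on them are determined by the position of $a_i$ relative to $n^{O(1)}$ hyperplanes in $\mathbb R^n$. So the sets $U$ have $n^{O(nN)}$ traces on these points.

Swap the $j$th points of the two samples at random, independently for each $j$. A given trace has at least $nNL^2$ points in the first sample and none in the second with probability at most $2^{-nNL^2}$. A union bound finishes the proof. ∎

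## Appendix B. The rough part of the activation

Write $\mathbf 1(t>0)=p(t)+\rho(t)$, where
$$p(t)=\frac12+\frac1\pi\int_0^L\frac{\sin\psi t}\psi\,d\psi,\qquad\rho(t)=\frac1\pi\int_L^\infty\frac{\sin\psi t}\psi\,d\psi\quad(t\ne0).$$
Then $|p|\le2$, $|\rho|\le1$, and $|p^{(i)}|\le L^i$ for $i\ge1$. The truncations of the second integral are uniformly bounded.

**Lemma 8.** *Assume (7). Let $v(w)=\sum_j\rho(\langle w,X^j\rangle)\,b_j$, where $b_j\in\mathbb R^n$ and $\frac14\le\sum_j\|b_j\|^2\le16$. For a $\varphi$-pair with $1/n\le\varphi\le\pi/2$,*
$$\mathbf E\|v(w)\|^4\le L,\qquad\mathbf E\|v(w)-v(w')\|^2\ge\varphi/L^4.\tag{11}$$

*Proof.* If $g$ is normal with any mean and variance at least $1/4$, then
$$|\mathbf E\rho(g)|\le\int_L^\infty e^{-\psi^2/8}\,\frac{d\psi}\psi,$$
which is negligible. By (7), each $X^j$ is at distance at least $1/2$ from the span of any three other columns. Expand the two expectations in (11), and condition on the projections of $w,w'$ to such a span. This shows that every term in which some index occurs only once is negligible.

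Up to negligible errors, the first expectation is therefore at most $3(\sum_j\|b_j\|^2)^2$. The second is $D(\varphi)\sum_j\|b_j\|^2$, where $D(\varphi)=\mathbf E(\rho(g)-\rho(g'))^2$ for a scalar $\varphi$-pair.

The signs of $g$ and $g'$ differ with probability $\varphi/\pi$. So for $\varphi\le L^{-3}$,
$$D(\varphi)^{1/2}\ge(\varphi/\pi)^{1/2}-L\varphi\ge\varphi^{1/2}/2.$$
The Hermite expansion of $\rho$ shows that $D$ is nondecreasing on $[0,\pi/2]$. Hence $D(\varphi)\ge\varphi/(7L^3)$ on this whole interval. ∎

The next lemma bounds the change of such a map under a worst-case perturbation of a typical point.

**Lemma 9.** *With probability $1-n^{-\omega(1)}$ over $X$, the following holds. Let $1\le r\le n^{1/2}$, $1/n\le\kappa\le L^{-4}$, $\|\xi\|\le1$ and $\|\xi\|_\infty\le1/r$. Then the map $v_\xi(u)=\sum_j\xi_j\rho(\langle u,X^j\rangle)X^j$ satisfies*
$$\mathbf E\operatorname{osc}(v_\xi,w,\kappa r)\le L^6\kappa^{1/4}$$
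*for Gaussian $w$.*

*Proof.* We prove the bound $O(L^{11/2}\kappa^{1/4})$ for the $O(L)$ values $\kappa=2^{-i}L^{-4}$ in the range. The rest follows by monotonicity.

Choose $u=u(w)$ with $\|u-w\|<\kappa r$, and $a=a(w)$ with $\|a\|\le1$, so that $\langle a,v_\xi(u)-v_\xi(w)\rangle$ is at least half the oscillation. The map $v_\xi$ is continuous on each of finitely many polyhedral pieces, so these choices can be made measurably from a countable set. Since $\|v_\xi\|\le m^{1/2}$, we may set $a=0$ when $\|w\|\notin[n^{1/2}/2,\,2n^{1/2}]$, at a negligible cost.

We must bound $\mathbf E\sum_j\xi_jh_w(X^j)$, where
$$h_w(x)=\big(\rho(\langle u,x\rangle)-\rho(\langle w,x\rangle)\big)\langle a,x\rangle.$$

**Truncation.** Put
$$\Psi(t_1,t_2,t_3)=(\rho(t_2)-\rho(t_1))\,t_3\cdot\mathbf 1\big(|t_2-t_1|\le2\kappa^{1/2},\ |t_3|\le2L^2n^{-1/2}\big),$$
and let $\tilde h_w(x)=\Psi(\langle w,x\rangle^\uparrow,\langle u,x\rangle^\uparrow,\langle a,x\rangle^\uparrow)$. If the indicator equals 1, then $|\tilde h_w(x)-h_w(x)|=O(L\mu)$. If it equals 0, then
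$$|\langle u-w,x\rangle|>\kappa^{1/2}\quad\text{or}\quad|\langle a,x\rangle|>L^2n^{-1/2}.\tag{12}$$

Let $d(t)=\mathbf 1(|t|\le3\kappa^{1/2})+L\kappa^{1/2}$. For Gaussian $g\in\mathbb R$ we have $\mathbf E\,d(g)=O(L\kappa^{1/2})$ and $\mathbf E\,d(g)^2=O(\kappa^{1/2})$. Moreover,
$$|\tilde h_w(x)|\le2L^2n^{-1/2}\,d(\langle w,x\rangle).\tag{13}$$

By (8), the two alternatives in (12) hold for at most $4\kappa r^2$ and $4n/L^4$ data points, respectively. By (7), the data points at which the indicator vanishes contribute to $\sum_j\xi_jh_w(X^j)$ at most
$$2\Big(\sum_j\xi_j^2\big(\rho(\langle u,X^j\rangle)-\rho(\langle w,X^j\rangle)\big)^2\Big)^{1/2}\le2\Big(\sum_j\xi_j^2\,d(\langle w,X^j\rangle)^2+16\kappa\Big)^{1/2}.$$
This has expectation $O(\kappa^{1/4})$. Put $\phi(x)=\mathbf E_w\tilde h_w(x)$. By Cauchy–Schwarz, it remains to prove
$$\sum_j\phi(X^j)^2=O(L^{11}\kappa^{1/2}).\tag{14}$$

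**The function $\phi$ is tiny at a random point.** We claim that $\mathbf E_x|\phi(x)|=O(L\mu)$ for a uniform unit vector $x$. For fixed $w$, the event (12) has negligible probability. So it suffices to show that
$$\mathbf E_x\big\|\mathbf E_w\,\rho(\langle u,x\rangle)\,a\big\|$$
is negligible. The same argument will apply with $w$ in place of $u$.

Cut the integral defining $\rho(t)$ at $\Lambda=e^{L^2}$. The error is $O(\min(1,1/(\Lambda|t|)))$. Its mean is negligible, because $\langle u,x\rangle$ has bounded density whenever $a\ne0$. Since $\int_L^\Lambda d\psi/\psi\le L^2$, it is enough to treat each $\psi\ge L$ separately.

Let $u'$ be an independent copy of $u$, and let $\chi(t)=\mathbf E\,e^{itx_1}$. Then
$$\mathbf E_x\big\|\mathbf E_w\,e^{i\psi\langle u,x\rangle}a\big\|^2\le\mathbf E\,\big|\chi(\psi\|u-u'\|)\big|.$$
We have $\|u-u'\|\ge n^{1/2}$ except with probability $e^{-\Omega(n)}$. So the claim follows once we know that $\sup_{t\ge Ln^{1/2}}|\chi(t)|$ is negligible.

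The density of $x_1$ is proportional to $(1-x_1^2)^{(n-3)/2}$. Restrict the integral for $\chi(t)$ to $[-\frac12,\frac12]$ and shift this segment by $i\tau$, where $\tau=c'Ln^{-1/2}$. The discarded part and the vertical sides contribute $e^{-\Omega(n)}$. On the shifted segment,
$$|1-(x_1+i\tau)^2|\le(1-x_1^2)(1+O(\tau^2)).$$
The segment thus contributes at most $e^{-t\tau+O(n\tau^2)}$, which is $e^{-\Omega(L^2)}$ for a small constant $c'$.

**Sampling.** For an integer $N$ with $\kappa^{-1/2}\le N\le m$, put $t_N=L^4\kappa^{1/4}(nN)^{-1/2}$. Let $\phi_N$ be the average of $N$ independent copies of $\tilde h_w$. By (13) and Bernstein's inequality, for every fixed $x$,
$$\mathbf P\big[|\phi_N(x)-\phi(x)|>t_N\big]\le e^{-\Omega(L^2)}.$$
So some realization of $\phi_N$ is within $t_N$ of $\phi$ at every data point, and also outside a set of measure $1/(4m)$.

By the previous step and Markov's inequality, $\{|\phi|>t_N\}$ has measure at most $1/(4m)$. Hence $U=\{|\phi_N|>2t_N\}$ has measure at most $1/(2m)$. It contains every data point with $|\phi(X^j)|>3t_N$.

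The set $U$ has the form considered in Lemma 7, with $\Phi$ depending only on $N$ and $\kappa$. We require the conclusion of that lemma for all these polynomially many $\Phi$. Then fewer than $nNL^2$ data points have $|\phi(X^j)|>3t_N$.

Take $N=\lfloor i/(nL^2)\rfloor$. For $i\ge i_0=2nL^2\kappa^{-1/2}$, it follows that the $i$th largest of the values $|\phi(X^j)|$ is $O(L^5\kappa^{1/4}i^{-1/2})$. The first $i_0$ values are $O(L^3(\kappa/n)^{1/2})$ by (13). Summing the squares gives (14). ∎

## Appendix C. A dimension-free tube bound

**Lemma 10.** *Let $V\subseteq\mathbb C^D$ be an irreducible variety of codimension $s$, where $1\le s\le D-3$. For Gaussian $g\in\mathbb R^D$ and $0<\lambda\le1$,*
$$\mathbf P\big[\operatorname{dist}(g,V\cap\mathbb R^D)\le\lambda s^{1/2}\big]\le\deg V\cdot C_0^s\,\lambda^{s-4},$$
*where $C_0$ is an absolute constant.*

*Proof.* Let $Y\in\mathbb R^{D\times(s+2)}$ be Gaussian and independent of $g$. Let $\mathcal E(g)$ be the event that $g+Yb\in V$ for some $b\in\mathbb C^{s+2}$ with $\|b\|\le\lambda$. We show that this event is not too unlikely when $g$ is near $V$, and that it is very unlikely overall.

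**Starting on the variety.** Fix $u\in V$ and an injective $Y$. The variety
$$\Big\{b\in\mathbb C^{s+2}:\ u+Yb\in V,\ \sum_lb_l^2=0\Big\}$$
contains $0$, and all its components have positive dimension. So it contains an irreducible curve $\mathcal C$ through $0$.

The normalization of $\mathcal C$ is a non-compact Riemann surface that maps properly onto $\mathcal C$. On it, take the harmonic measure of the region $\|b\|<\lambda$, seen from a preimage of $0$. This gives a probability measure $\mathfrak m$ on $\mathcal C\cap\{\|b\|=\lambda\}$ such that
$$\int\log|h|\,d\mathfrak m=\log|h(0)|$$
for every polynomial $h$ with no zeros on $\mathcal C\cap\{\|b\|\le\lambda\}$.

Let $a$ be a uniform real unit vector in $\mathbb R^{s+2}$. Put $h_a(b)=1-4a^\top b/\lambda$ and $I(a)=\int\log|h_a|\,d\mathfrak m$.

On the support of $\mathfrak m$, the equation $\sum b_l^2=0$ makes the real and imaginary parts of $b$ orthogonal, each of length $\lambda/\sqrt2$. So $4a^\top b/\lambda$ is distributed as $\zeta=2\sqrt2(a_1+ia_2)$. This variable is bounded and has uniform phase. Jensen's formula gives
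$$\mathbf E\,I=\mathbf E\log^+|\zeta|\ge\log2\cdot\mathbf P\big[a_1^2+a_2^2\ge\tfrac12\big]=2^{-s/2}\log2,$$
while $\mathbf E\,I^2\le\mathbf E\log^2|1-\zeta|=O(1)$. Hence $I(a)\ne0$ with probability $\Omega(2^{-s})$. In that case $h_a$ has a zero on $\mathcal C\cap\{\|b\|\le\lambda\}$.

Now average over $Y$. By rotation invariance we may replace $a$ with the first basis vector, and we obtain
$$\mathbf P_Y\big[\exists b:\ \|b\|\le\lambda,\ b_1=\lambda/4,\ u+Yb\in V\big]\ge\Omega(2^{-s}).\tag{15}$$

**Starting near the variety.** Suppose that $u\in V$ is real and $\|u-g\|\le\lambda s^{1/2}$. If $b_1=\lambda/4$, then $u+Yb=g+Y'b$, where $Y'$ is obtained by adding $4(u-g)/\lambda$ to the first column of $Y$. This shift has norm at most $4s^{1/2}$. By (2) and (15),
$$\mathbf P_Y[\mathcal E(g)]\ge e^{-O(s)}.\tag{16}$$

**The total probability.** The matrix $G=(g,Y)$ is Gaussian. Let $V_G=\{c\in\mathbb C^{s+3}:Gc\in V\}$.

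Among complex pairs $(G,c)$ with $c\ne0$, those with $Gc\in V$ have codimension $s$. So $\dim V_G\le3$ for all $G$ outside a proper subvariety, and hence almost surely. Also $\deg V_G\le\deg V$, since $G$ is almost surely injective.

By the volume bounds of Section 2.2, a $\lambda$-separated subset of $V_G\cap\{\|c\|\le2\}$ has at most $\deg V\cdot(10/\lambda)^6$ points. That many balls of radius $\lambda$ therefore cover this set.

The event $\mathcal E(g)$ implies that the first basis vector is within $\lambda$ of $V_G$. By rotation invariance, we may replace this vector with an independent uniform real unit vector. Hence
$$\mathbf P[\mathcal E(g)]\le\deg V\cdot(10/\lambda)^6(2\lambda)^{s+2}.$$
Comparing this with (16) proves the lemma. ∎

## Appendix D. Rough maps are far from polynomials

Put $\delta=L^{-2403}$. The next lemma assumes nothing about the coefficients of the polynomials.

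**Lemma 11.** *Let $r\ge1$. Let $v:\mathbb R^n\to\mathbb R^n$ be a Borel map that satisfies (11) for $1/n\le\varphi\le\pi/2$, and also*
$$\mathbf E\operatorname{osc}(v,w,\kappa r)\le L^7\kappa^{1/4}\qquad(1/n\le\kappa\le L^{-4}).\tag{17}$$
*Let $\mathcal Q$ be a family of at most $e^{\delta r^2}$ polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $L^3$. Then, with probability at least $\delta$ over Gaussian $w$,*
$$\|q(u)-v(w)\|\ge\delta\quad\text{for all }q\in\mathcal Q\text{ and all }u\text{ with }\|u-w\|<\delta r.\tag{18}$$

*Proof.* Put
$$\lambda=L^{-40},\quad\kappa=L^{-600},\quad N=\lceil L^2\kappa^{-4}\rceil,\quad R=\kappa^2rN^{1/2},\quad s=\lfloor R^2/L\rfloor.$$
Then $s\ge Lr^2-1$ and $\delta\le1/(2N)$. To have strong concentration even for small $r$, we work with $N$ independent copies. For $w=(w_1,\dots,w_N)\in\mathbb R^{nN}$, define
$$\mathbf v(w)=N^{-1/2}\big(v(w_1),\dots,v(w_N)\big).$$

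**Roughness holds with overwhelming probability.** We claim that for a $\varphi$-pair in $\mathbb R^{nN}$ with $\lambda^2\le\varphi\le\pi/2$,
$$\mathbf P\big[\|\mathbf v(w)-\mathbf v(w')\|<\varphi^{1/2}/(4L^2)\big]\le\lambda^{4s}.\tag{19}$$

Let $\bar v$ be $v$ followed by the projection onto the ball of radius $K=L^{44}$, and define $\bar{\mathbf v}$ accordingly. The projection is 1-Lipschitz, so it suffices to prove (19) for $\bar{\mathbf v}$.

By (11), $\mathbf E\|v-\bar v\|^2\le L/K^2=\lambda^2/L^7$. Therefore
$$\mathbf E\|\bar{\mathbf v}(w)-\bar{\mathbf v}(w')\|^2\ge\varphi/(4L^4).$$
This squared distance has variance at most $16K^4/N$. By Chebyshev's inequality, the distance is at least $\varphi^{1/2}/(3L^2)$ with probability $1-o(1)$.

A perturbation of norm less than $R$ moves at most $\kappa^2N$ blocks by $\kappa r$ or more. So (17) gives
$$\mathbf E\operatorname{osc}(\bar{\mathbf v},w,R)^2\le4K^2\kappa^2+2KL^7\kappa^{1/4}=o(\lambda^2/L^6).$$
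Thus, with probability at least $1/2$, the distance is at least $\varphi^{1/2}/(3L^2)$ and the oscillations at both $w$ and $w'$ are at most $\lambda/L^3$.

Both $w$ and $w'$ are 1-Lipschitz functions of $(g_1,g_2)$. So the distance is at least $\varphi^{1/2}/(4L^2)$ throughout the open $R$-neighborhood of this event. By (1), the complement of that neighborhood has probability at most $2e^{-R^2/4}\le\lambda^{4s}$. This proves (19).

**Replacing $\mathbf v$ by polynomial values.** Suppose that the lemma is false. Call $w\in\mathbb R^{nN}$ *matched* if $\|\mathbf v(w)\|\le L$ and (18) fails for every block $w_i$. A Gaussian $w$ is matched with probability at least $1-N\delta-o(1)\ge1/4$.

For matched $w$, choose witnesses $q_i,u_i$ to these failures. They can be taken from a countable set, so the choice is measurable. Put
$$\mathbf v^*(w)=\mathbf q(u):=N^{-1/2}\big(q_1(u_1),\dots,q_N(u_N)\big).$$
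Then $\|\mathbf v^*(w)-\mathbf v(w)\|\le\delta$ and $\|u-w\|\le\delta rN^{1/2}\le\lambda(s/2)^{1/2}$. There are at most $|\mathcal Q|^N\le e^s$ possible maps $\mathbf q$.

**A sphere in $\mathbb R^{3s}$ nearly fills $\mathbb R^{4s}$.** Take independent Gaussians
$$g\in\mathbb R^{nN},\qquad G\in\mathbb R^{nN\times3s},\qquad P\in\mathbb R^{4s\times nN},\qquad x\in\mathbb R^{4s}.$$
For a unit vector $a\in\mathbb R^{3s}$, put $w(a)=(g+Ga)/\sqrt2$. Then $(w(a),w(a'))$ is a $\varphi$-pair with $\cos\varphi=1-\|a-a'\|^2/4$. In particular, $\|a-a'\|/2\le\varphi\le\pi/2$.

Let $Z$ be the normalized measure of the set of unit vectors $a$ such that $w(a)$ is matched and
$$\|P\mathbf v^*(w(a))-x\|\le2\lambda s^{1/2}.\tag{20}$$
Given a matched $w(a)$, the vector in (20) has $4s$ independent centered normal coordinates, with standard deviation between $1$ and $2L$. Each lies in $[-\lambda,\lambda]$ with probability at least $\lambda/(5L)$. Hence
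$$\mathbf EZ\ge\tfrac14\big(\lambda/(5L)\big)^{4s}.$$

For the second moment, let $a,a'$ be independent. Suppose that both $w(a)$ and $w(a')$ are matched, and put $\Delta=\mathbf v^*(w(a))-\mathbf v^*(w(a'))$. If both satisfy (20), then $\|P\Delta\|\le4\lambda s^{1/2}$. Apply (3) first to $x$ and then to $P\Delta$. The conditional probability that both satisfy (20) is at most
$$(2\lambda)^{4s}\min\big(1,\ 4\lambda/\|\Delta\|\big)^{4s}.$$

We average the last factor over three cases.

- The case $\|a-a'\|\le2\lambda^2$ has probability at most $(2\lambda^2)^{3s-1}\le\lambda^{4s}$.
- Outside the first case, the event in (19) has probability at most $\lambda^{4s}$.
- In the remaining case, $\|\Delta\|\ge\|a-a'\|^{1/2}/(8L^2)$. Also $\mathbf E\|a-a'\|^{-2s}=O(1)$, because $\mathbf P[\|a-a'\|\le t]\le t^{3s-1}$.

Altogether $\mathbf EZ^2\le(O(L^2\lambda^2))^{4s}$, and so
$$\mathbf P[Z>0]\ge\frac{(\mathbf EZ)^2}{\mathbf EZ^2}\ge L^{-17s}.\tag{21}$$

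**Polynomial images cannot do this.** For fixed $G$, $P$ and $\mathbf q$, let $V_{\mathbf q}$ be the Zariski closure of
$$\Big\{\big(g',\ P\mathbf q((g'+Ga)/\sqrt2)\big):\ g'\in\mathbb C^{nN},\ a\in\mathbb C^{3s}\Big\}.$$
This variety is irreducible, and its codimension in $\mathbb C^{nN+4s}$ lies between $s$ and $4s$. It is the closure of a projection of a graph defined by $4s$ equations of degree at most $L^3$. Hence $\deg V_{\mathbf q}\le L^{12s}$.

Suppose that $Z>0$, and take $a$ as in (20), with witnesses $\mathbf q,u$. Write $u=(g'+Ga)/\sqrt2$. Then $\|g'-g\|\le\lambda s^{1/2}$. So $(g,x)$ is within $3\lambda s^{1/2}$ of a real point of $V_{\mathbf q}$.

The varieties $V_{\mathbf q}$ do not depend on $(g,x)$. Lemma 10 and a union bound over $\mathbf q$ give
$$\mathbf P[Z>0]\le e^s\,L^{12s}\,C_0^{4s}(3\lambda)^{s-4}\le L^{-20s}.$$
This contradicts (21). ∎

## Appendix E. Many neurons are safe

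We prove Proposition 4 with $\beta=\delta^{20}$. Fix $X$ with the properties of Section 3.1.1 and Lemma 9, and fix $z_0$ with $|\Gamma_0|\ge S/2$. It suffices to treat one value of $k$, since a union bound handles the rest. Put $r=(k+1)^{1/2}$.

**Flattening the error vector.** We may assume that $\|\xi\|_{[k]}>0$. Let $J$ index the $k+1$ largest entries of $\xi$ in absolute value. Put
$$\tau=\min_{j\in J}|\xi_j|,\qquad\hat\xi_j=\operatorname{sign}(\xi_j)\min(|\xi_j|,\tau).$$
Rescale $\xi$ so that $\|\hat\xi\|=1$. Then $\|\hat\xi\|_\infty\le1/r$ and $\|\xi\|_{[k]}\le1$.

Let $M$ be the linear map that multiplies $X^j$ by $\tau/|\xi_j|$ for $j\in J$, and is the identity on the orthogonal complement of these columns. By (7), $\|M\|\le4$. Put $b_j=\xi_jMX^j$, so that
$$\sum_j\alpha_jb_j=MX(\alpha\circ\xi).\tag{22}$$

We have $b_j=\hat\xi_jX^j$ for $j\in J$, and $b_j=\hat\xi_jMX^j$ for $j\notin J$. In the second case, $M$ preserves the component of $X^j$ orthogonal to the columns of $X^J$, which has length at least $1/2$ by (7). Hence $|\hat\xi_j|/2\le\|b_j\|\le4|\hat\xi_j|$ for all $j$.

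Let $v(u)=\sum_j\rho(\langle u,X^j\rangle)b_j$. It satisfies (11) by Lemma 8. It also equals $v_{\xi'}+Mv_{\xi''}$, where $\xi'$ and $\xi''$ are the parts of $\hat\xi$ on $J$ and off $J$. So it satisfies (17) by Lemma 9.

**The polynomial part.** Let $\tilde p$ be the Taylor polynomial of $p$ at zero of degree $\lfloor L^3\rfloor$. Since $|p^{(i)}|\le L^i$, the difference $p-\tilde p$ is negligible on $[-L,L]$. Put $\kappa=\delta^9$, and let $\mathcal Q$ consist of the maps
$$q_I(u)=-\sum_{j\notin I}\tilde p(\langle u,X^j\rangle)\,b_j,\qquad|I|\le\kappa^2r^2.$$
Then $|\mathcal Q|\le(m+1)^{\kappa^2r^2}\le e^{\delta r^2}$.

By Lemma 11, (17) and Markov's inequality, a Gaussian $w$ satisfies all of the following with probability at least $\delta/2$: condition (18), and
$$\operatorname{osc}(v,w,\kappa r)\le\delta/4,\qquad\|X^\top w\|_\infty\le L/2,\qquad\|w\|\ge n^{1/2}/2.$$
Fix such a $w$. Let $\|u-w\|<\kappa r$, and let $\alpha$ be an activation vector of $u$. Write
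$$\sum_j\alpha_jb_j=\sum_j\big(\alpha_j-p(\langle u,X^j\rangle)\big)b_j+\sum_jp(\langle u,X^j\rangle)\,b_j.$$

Since $u\ne0$, the columns orthogonal to $u$ are linearly independent. So every sign pattern on them occurs arbitrarily close to $u$. The first sum on the right is therefore a convex combination of limits of $v(u')$ as $u'\to u$. In particular, it lies within $\delta/4$ of $v(w)$.

For the second sum, let $I=\{j:|\langle u,X^j\rangle|>L\}$. Applying (8) to $u-w$ gives $|I|\le\kappa^2r^2$. By (7), the terms with $j\in I$ add up to a vector of norm at most $20|I|^{1/2}/r\le20\kappa$. So the second sum lies within $21\kappa$ of $-q_I(u)$.

Together with (18), these estimates give
$$\Big\|\sum_j\alpha_jb_j\Big\|\ge\delta/2.\tag{23}$$

**Amplification.** Call $w$ *safe* for $b=(b_j)$ if (23) holds for all activation vectors of all $u$ with $\|u-w\|<\kappa r/2$. Every point within distance $\kappa r/2$ of a point considered in the previous step is safe. By (1),
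$$\mathbf P[w\text{ is not safe}]\le\min\Big(e^{-\delta/2},\ \frac2\delta e^{-\kappa^2r^2/16}\Big)\le e^{-\beta r^2}.$$
For the last inequality, use the first term when $\kappa^2r^2\le L$ and the second otherwise.

Put $x=\beta r^2$ and $t=\max(1,x)$. Then $t\beta\le x$, and
$$\mathbf E\,e^{-t\mathbf 1(w\text{ is safe})}\le e^{-t}+(1-e^{-t})e^{-x}\le e^{-x/3}.$$
The rows of $W_0$ are independent. By Markov's inequality, the probability that fewer than $\beta|\Gamma_0|/6$ of the rows indexed by $\Gamma_0$ are safe is at most
$$e^{-x|\Gamma_0|/6}\le e^{-\beta(k+1)S/12}.$$

**The union bound.** The tuple $b$ is determined by $J$, the unit vector $\hat\xi$, and the multipliers $\tau/|\xi_j|\in[0,1]$ for $j\in J$. For fixed $J$, it is an $n^{O(1)}$-Lipschitz function of the other data. So the set of all tuples has a $1/n$-net of size $e^{O(mL)}$ in the norm $\sum_j\|b_j\|$.

Since $m\le\beta^2(k+1)S$, a union bound shows that, except with negligible probability, every tuple in the net has at least $\beta S/12$ safe rows in $\Gamma_0$.

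Given any $\xi$, take the safe rows for the nearest tuple of the net. Let $u$ be within $\beta r\le\kappa r/2$ of one of these rows, and let $\alpha$ be an activation vector of $u$. By (22) and (23),
$$\|X(\alpha\circ\xi)\|\ge\frac14\Big(\frac\delta2-\frac1n\Big)\ge\beta\ge\beta\|\xi\|_{[k]}.$$
This proves Proposition 4, and with it Theorems 2 and 3. ∎
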